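# RELATIONS AMONG ELEMENTARY IMSETS: LOWER BOUNDS ON LENGTHS OF DERIVATIONS AND ON COEFFICIENTS OF MARKOV BASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kashimura, Sei, Takemura and Tanaka proved that every integer relation among elementary imsets is a sum of two by two relations. They also found by computer that faces of semi-elementary imsets on at most five variables have square-free Markov bases. We show how far these two results can be improved.

i) A relation of degree $k$ whose conditioning sets have at most $r$ elements is a sum of at most $2kr(r+1)$ two by two relations. If the number of variables is unrestricted, then for every large $r$ some relation attains this bound up to an absolute constant.

ii) On $n$ variables, some relation of degree $k$ needs $\Omega(kn\log n)$ two by two relations.

iii) The face of $u_{\langle A,B|C\rangle}$ has no square-free Markov basis if $|A|,|B|\ge2$ and $|A|+|B|\ge6$. This answers their question and, together with their computation, determines all semi-elementary faces that have such a basis.

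## 1. Introduction

In Studený's method of imsets [1], a conditional independence statement is represented by an integer vector, and a linear relation among these vectors yields a rule of inference. The simplest relation among elementary imsets has two terms on each side and expresses the semi-graphoid axiom. Kashimura, Sei, Takemura and Tanaka [2] considered two ways of generating all relations. If subtraction is allowed, the two by two relations suffice [2, Theorem 6.1]; see also Hemmecke et al. [3]. If it is not allowed, one needs a Markov basis. For faces of semi-elementary imsets on at most five variables, the Markov bases computed in [2] have all coefficients equal to 1. Whether this persists for six or more variables was left open there.

Our first subject is the number of two by two relations needed to derive a given relation with subtraction. We know of no earlier bounds on this number. Suppose that each side is a sum of $k$ elementary imsets whose conditioning sets have at most $r$ elements. A variant of the elimination in [2] takes at most $2kr(r+1)$ steps. One might hope for a bound linear in $r$. Such a bound holds when one variable belongs to the pair in every statement. Also, in the analogous problem for mod 2 cycles in the $n$-cube, Dotterrer [4] proved a filling inequality whose constant is linear in $n$.

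We show that the linear bound is false. For every large $r$ there is a relation that needs $\Omega(kr^2)$ steps, so the elimination is optimal up to a constant factor. This example has a number of variables doubly exponential in $r$. In terms of the number $n$ of variables we obtain the lower bound $\Omega(kn\log n)$, against the upper bound $O(kn^2)$, and we do not close this gap. Our examples adapt the coverings of graphs of large girth due to Arzhantseva, Guentner and Špakula [5] and Ostrovskii [6].

Our second subject is the question on Markov bases. For the whole configuration of elementary imsets on five variables, Hemmecke et al. [3] found an indispensable move that is not square-free. Semi-elementary faces appeared to behave better. Besides the computation in [2], it is known that all representations of a single semi-elementary imset are connected by two by two relations [7]. The recent computations of Alkeswani [8] treat three and four variables. We show that square-freeness fails at six variables, in both of the cases $(|A|,|B|)=(3,3)$ and $(2,4)$. Both examples can be checked by hand.

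Section 2 collects notation and known facts. Section 3 proves the upper bound on lengths and states the lower bounds. Section 4 derives a lower bound from a graph suitably embedded in the cube, and Section 5 constructs such graphs. Section 6 treats Markov bases and is independent of Sections 3–5. A coloring lemma is proved in the appendix.

## 2. Basic facts on relations and Markov bases

We follow the notation of [1, 2]. Let $N$ be a finite set with power set $\mathcal P(N)$. Juxtaposition denotes union, and $\delta_S$ is the unit vector of $\mathbb R^{\mathcal P(N)}$ at $S$. The elementary imsets are
$$u_{\langle a,b|C\rangle}=\delta_{abC}+\delta_C-\delta_{aC}-\delta_{bC},\qquad a\ne b,\quad a,b\notin C .$$
We call $|C|$ the *order* of this imset. We view $\mathcal P(N)$ as a cube with distance $d(S,T)=|S\triangle T|$. The alternating sum of the $\delta_S$ around a two-dimensional face of the cube is, up to sign, an elementary imset.

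Let $\mathcal E(N)$ be the set of elementary imsets and $\mathcal U_N$ the matrix with these columns. A *move* is an integer vector $z$ with $\mathcal U_Nz=0$. If $z=z^+-z^-$ is its decomposition into positive and negative parts, the corresponding relation is $\mathcal U_Nz^+=\mathcal U_Nz^-$. Pairing with $S\mapsto|S|^2/2$ shows that $z^+$ and $z^-$ have the same sum of entries, which is the *degree* $\deg z$. The *order* of $z$ is the largest order in its support.

Write $\delta_{\langle a,b|C\rangle}$ for the unit vectors of $\mathbb R^{\mathcal E(N)}$. The two by two relations correspond to the *basic moves*
$$\beta=\delta_{\langle a,b|C\rangle}+\delta_{\langle a,c|bC\rangle}-\delta_{\langle a,c|C\rangle}-\delta_{\langle a,b|cC\rangle}.\tag{1}$$
The set $\mathcal B$ of basic moves is closed under negation.

The *length* $\lambda(z)$ is the least number of basic moves, with repetition, whose sum is $z$. Let $\lambda^*(z)$ be the minimum of $\sum_\beta|x_\beta|$ over real combinations $z=\sum_\beta x_\beta\beta$. By linear programming duality,
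$$\lambda(z)\ge\lambda^*(z)=\max\{\langle w,z\rangle: |\langle w,\beta\rangle|\le1\ \text{for all }\beta\in\mathcal B\}.\tag{2}$$

For disjoint $A,B,C$ with $A,B$ non-empty, put
$$\mathcal E_{\langle A,B|C\rangle}=\{u_{\langle a,b|\Gamma\rangle}: a\in A,\ b\in B,\ C\subseteq\Gamma\subseteq ABC\},$$
and let $\mathcal U_{\langle A,B|C\rangle}$ be the corresponding submatrix. By [2, Corollary 5.1], $\mathcal E_{\langle A,B|C\rangle}$ is the set of extreme rays of a face of the cone generated by $\mathcal E(N)$. This is the face of the semi-elementary imset $u_{\langle A,B|C\rangle}$.

A *fiber* of a matrix is the set of all non-negative integer vectors with a given image. A *Markov basis* is a set of moves that connects every fiber, each step adding or subtracting a move and staying in the fiber. It is *square-free* if all its entries lie in $\{0,1,-1\}$.

## 3. Lengths of derivations

We begin with a quantitative version of [2, Theorem 6.1]. Fix a linear order on $N$, and call $u_{\langle a,b|C\rangle}$ *reduced* if $a$ and $b$ are the two smallest elements of $abC$. Distinct reduced imsets have distinct top sets $abC$, so the reduced imsets are linearly independent.

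**Lemma 3.1.** *Let $|C|=s$. Then $\delta_{\langle a,b|C\rangle}$ is an integer combination of unit vectors of reduced imsets plus a sum of at most $s(s+1)$ basic moves. If the smallest element of $abC$ is $a$ or $b$, then $s$ basic moves suffice.*

**Proof.** We use induction on $s$. Assume that $a<b$ and that the imset is not reduced. Put $c=\min C$ and $C'=C\setminus c$, so that $c<b$. Up to one basic move, $\delta_{\langle a,b|C\rangle}$ equals
$$\delta_{\langle a,b|C'\rangle}+\delta_{\langle a,c|bC'\rangle}-\delta_{\langle a,c|C'\rangle}.$$
If $a<c$, the last two terms are reduced, and induction on the first term proves the second assertion. If $c<a$, the second assertion applies to the last two terms. The total is then at most $1+(s-1)s+s+(s-1)=s(s+1)$. ∎

**Theorem 3.1.** *Every move $z$ of order at most $r$ satisfies $\lambda(z)\le2r(r+1)\deg z$.*

**Proof.** Apply Lemma 3.1 to the $2\deg z$ terms of $z$. The remainder is a move supported on reduced imsets, so it is zero. ∎

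If $z$ is supported on $\mathcal E_{\langle a,B|C\rangle}$, we can make $a$ the smallest variable and obtain $\lambda(z)\le2r\deg z$. The next theorem shows that no such improvement is possible in general.

**Theorem 3.2.** *There is an absolute constant $c_0>0$ with the following properties.*

(a) *For every sufficiently large $r$, there are a finite set $N$ and a move $z\ne0$ of order at most $r$ with $\lambda^*(z)\ge c_0r^2\deg z$.*

(b) *For every sufficiently large $n$, there is a move $z\neq0$ on $n$ variables with $\lambda^*(z)\ge c_0\,n\log n\cdot\deg z$.*

*In both cases $z$ is supported on $\mathcal E_{\langle A,B|\emptyset\rangle}$ for a partition $N=AB$. The bounds remain valid if the derivation may use additional variables.*

The proof occupies Sections 4 and 5. We first note two consequences. The first is that adding the three by three relation of [2, Theorem 6.3], or all relations of any bounded degree, gains only a constant factor.

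**Corollary 3.1.** *If $z$ is a sum of $L$ moves of degree at most $k$, then $L\ge\lambda(z)/(32k^3)$.*

**Proof.** Let $y$ have degree at most $k$. The pairs $a,b$ of its terms lie in a set $N_0$ of at most $4k$ variables. The terms with a fixed value of $C\setminus N_0$ form a move by themselves. Deleting this common part from the conditioning sets gives a move on $N_0$, of order at most $4k-2$. Theorem 3.1 therefore gives $\lambda(y)\le2(4k)^2k$. ∎

For the second consequence, think of $w(u_{\langle a,b|C\rangle})$ as an approximate conditional mutual information. Then $\langle w,\beta\rangle$ is the error in the chain rule.

**Corollary 3.2.** *Suppose that $w:\mathcal E(N)\to\mathbb R$ satisfies $|\langle w,\beta\rangle|\le1$ for all $\beta\in\mathcal B$. Then some set function $f$ satisfies $|w(u)-\langle f,u\rangle|\le r(r+1)$ for all $u$ of order at most $r$. For every large $r$ there are $N$ and $w$ for which this bound cannot be replaced by any number below $c_0r^2/2$.*

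**Proof.** Choose $f$ with $\langle f,u\rangle=w(u)$ for all reduced $u$, and apply Lemma 3.1. For the converse, take $z$ from Theorem 3.2(a) and an optimal $w$ in (2). For every $f$,
$$c_0r^2\deg z\le\sum_uz(u)\bigl(w(u)-\langle f,u\rangle\bigr)\le2\deg z\cdot\max_{z(u)\ne0}|w(u)-\langle f,u\rangle| .\qquad∎$$

## 4. Moves defined by graphs of large girth

Let $G=(V,E)$ be a finite simple 4-regular graph, oriented so that every vertex has two incoming and two outgoing edges. We regard $G$ as a metric space with edges of length one, and write $\operatorname{dist}$ for its metric. When distances are measured, an edge stands for its midpoint.

Let $\ell\ge1$ be an integer, $0<\kappa\le1$ and $m\ge10^4/\kappa^2$. Suppose that $G$ has girth at least $m$ and that $\phi:E\to\mathcal P(N)$ satisfies two conditions.

**(P1)** At each vertex $v$, with incoming edges $p,p'$ and outgoing edges $q,q'$, there are disjoint sets $D,D'$ of size at most $\ell$ such that
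$$\phi(q)=\phi(p)\triangle D,\qquad\phi(q')=\phi(p)\triangle D',\qquad\phi(p')=\phi(p)\triangle D\triangle D'.$$

**(P2)** For all edges $p,q$, we have $d(\phi(p),\phi(q))\ge\kappa\ell\min(\operatorname{dist}(p,q),m)$.

In the notation of (P1), put
$$\theta_v=\delta_{\phi(p)}+\delta_{\phi(p')}-\delta_{\phi(q)}-\delta_{\phi(q')}.$$
List the elements of $D$ and of $D'$. Let $S_{ij}$ be obtained from $\phi(p)$ by flipping the first $i$ elements of $D$ and the first $j$ elements of $D'$. Then
$$\theta_v=\sum_{i,j\ge1}\bigl(\delta_{S_{ij}}+\delta_{S_{i-1,j-1}}-\delta_{S_{i-1,j}}-\delta_{S_{i,j-1}}\bigr).\tag{3}$$
Thus $\theta_v=\mathcal U_Nz_v$, where $z_v$ is a signed sum of at most $\ell^2$ unit vectors. Their conditioning sets lie within distance $2\ell$ of the image of each edge at $v$.

Every edge is incoming once and outgoing once, so $\sum_v\theta_v=0$. Hence
$$z=\sum_{v\in V}z_v\quad\text{is a move, and}\quad\deg z\le\ell^2|V|/2.\tag{4}$$

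**Proposition 4.1.** *The move (4) is non-zero, and $\lambda^*(z)\ge400^{-2}\kappa^3\ell m^2\deg z$.*

We shall construct a function $w$ for (2). Each edge $p$ separates its neighborhood in $G$ into two sides. We take a bump function centered at $\phi(p)$ and retain its second differences only on one side. This violates the chain rule only where the side changes, and the violations caused by different edges will not accumulate.

To speak of sides in the cube, we need a Lipschitz map from a neighborhood of $\phi(E)$ to $G$. Its construction is a local form of the standard Lipschitz extension into trees. Put
$$t=m/100,\qquad\eta=\frac1{\kappa\ell},\qquad\rho(S,q)=\eta\,d(S,\phi(q)).$$
Note that $\eta\le t$. Let $\Omega$ be the family of sets $S$ with $\rho(S,q)\le t$ for some edge $q$. By (P2),
$$\operatorname{dist}(p,q)\le\rho(S,p)+\rho(S,q)\quad\text{whenever the right side is less than }m.\tag{5}$$
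By the girth assumption, every ball of radius $20t$ in $G$ is an isometrically embedded tree.

**Lemma 4.1.** *There is a map $\pi:\Omega\to G$ such that*

(i) $\operatorname{dist}(\pi(S),q)\le2\rho(S,q)$ *whenever $\rho(S,q)\le4t$;*

(ii) $\operatorname{dist}(\pi(S),\pi(S'))\le2\eta$ *whenever $S,S'\in\Omega$ and $d(S,S')=1$.*

**Proof.** For $S\in\Omega$, define a function on $G$ by
$$\Phi_S(y)=\max\{\operatorname{dist}(y,q)-2\rho(S,q): q\in E,\ \rho(S,q)\le4t\}.$$
Let $\pi(S)$ be a minimizer of $\Phi_S$, and let $q_0$ minimize $\rho(S,\cdot)$. By (5), $\Phi_S(q_0)\le0$. Hence $\Phi_S(\pi(S))\le0$, which is (i).

Next we show that
$$\Phi_S(y)\ge\Phi_S(\pi(S))+\operatorname{dist}(y,\pi(S))\quad\text{if }\operatorname{dist}(y,\pi(S))\le20t.\tag{6}$$
By (i), all edges in the definition of $\Phi_S$ lie in this ball, which is a tree. Some $q$ attaining the maximum at $\pi(S)$ does not lie in the direction of $y$, since otherwise a small step towards $y$ would decrease $\Phi_S$. The geodesic from $y$ to this $q$ passes through $\pi(S)$, and (6) follows.

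If $3t<\rho(S,q)\le5t$, then (5) gives
$$\operatorname{dist}(y,q)-2\rho(S,q)\le\operatorname{dist}(y,q_0)+\rho(S,q_0)-\rho(S,q)\le\operatorname{dist}(y,q_0)-2\rho(S,q_0).$$
So $\Phi_S$ may be computed over any set of edges between $\{\rho(S,\cdot)\le3t\}$ and $\{\rho(S,\cdot)\le5t\}$.

Now let $S,S'\in\Omega$ be adjacent. Then $|\rho(S,q)-\rho(S',q)|\le\eta\le t$ for all $q$. We may therefore compute $\Phi_S$ and $\Phi_{S'}$ over the same set of edges, and so $|\Phi_S-\Phi_{S'}|\le2\eta$. By (i) applied to $q_0$, the points $\pi(S)$ and $\pi(S')$ are within distance $6t$. Adding (6) for $S$ and for $S'$ gives $2\operatorname{dist}(\pi(S),\pi(S'))\le4\eta$. ∎

**Proof of Proposition 4.1.** Put $R=\kappa\ell t/4$, so that $R\ge25\ell/\kappa$. Define
$$\Psi(s)=\begin{cases}R^2&s\le R,\\R^2-\frac12(s-R)^2&R\le s\le2R,\\\frac12(3R-s)^2&2R\le s\le3R,\\0&s\ge3R,\end{cases}\qquad F_p(S)=\Psi\bigl(d(S,\phi(p))\bigr).$$
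On a two-dimensional face of the cube, the distances to $\phi(p)$ have the form $s,s+1,s+1,s+2$, with the equal values on a diagonal. The second differences of $\Psi$ have absolute value at most 1. Hence, for $u=u_{\langle a,b|C\rangle}$,
$$|\langle F_p,u\rangle|\le1,\qquad\langle F_p,u\rangle\ne0\ \Rightarrow\ R-2<d(C,\phi(p))<3R+2.\tag{7}$$

On the ball of radius $20t$ around $p$, let $\chi_p$ be $0$ on the tail side of $p$, $1$ on the head side, and linear along $p$. Define
$$w(u_{\langle a,b|C\rangle})=\sum_{p:\ d(C,\phi(p))\le4R}\chi_p(\pi(C))\,\langle F_p,u_{\langle a,b|C\rangle}\rangle.$$
For each $p$ in this sum, $\rho(C,p)\le t$. Thus $\pi(C)$ is defined and lies within $2t$ of $p$, so the summand makes sense. By (7), the sum includes every $p$ with $\langle F_p,u_{\langle a,b|C\rangle}\rangle\ne0$.

First we show that
$$|\langle w,\beta\rangle|\le4\eta\qquad(\beta\in\mathcal B).\tag{8}$$
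Let $\beta$ be as in (1). Let $E'$ be the set of edges $p$ such that $F_p$ has non-zero inner product with at least one of its four imsets. For $p\in E'$, each of $C,bC,cC$ lies within $3R+4\le4R$ of $\phi(p)$. Subtracting $\chi_p(\pi(C))\langle F_p,\mathcal U_N\beta\rangle=0$ from the contribution of $p$ and using (7), we obtain
$$|\langle w,\beta\rangle|\le\sum_{p\in E'}\Bigl(|\chi_p(\pi(bC))-\chi_p(\pi(C))|+|\chi_p(\pi(cC))-\chi_p(\pi(C))|\Bigr).$$
The number $|\chi_p(y)-\chi_p(y')|$ is the length of the part of the geodesic from $y$ to $y'$ that lies in $p$. Its sum over $p$ is therefore at most $\operatorname{dist}(y,y')$. Now Lemma 4.1(ii) gives (8).

Next we show that
$$\langle w,z\rangle=|E|R^2.\tag{9}$$
Fix an edge $p$ and a vertex $v$, and let $q$ be an edge at $v$. Suppose that $\langle F_p,u\rangle\ne0$ for some term $u$ of $z_v$. By (7),
$$R-2-2\ell<d(\phi(p),\phi(q))<3R+2+2\ell\le4R.$$
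The upper bound and (P2) give $\operatorname{dist}(p,q)\le t$. By (P1), $d(\phi(p),\phi(q))\le2\ell\operatorname{dist}(p,q)$. So the lower bound gives
$$\operatorname{dist}(p,q)>\frac R{2\ell}-2>\frac4\kappa+1.$$

On the other hand, every conditioning set $C$ occurring in $z_v$ has $\rho(C,q)\le2/\kappa$. By Lemma 4.1(i), $\pi(C)$ lies in the ball of radius $4/\kappa$ around $q$. This ball contains $v$ and does not meet the edge $p$. Hence $\chi_p(\pi(C))=\chi_p(v)$ for all these $C$, and the contribution of $(p,v)$ to $\langle w,z\rangle$ is $\chi_p(v)\langle F_p,\theta_v\rangle$. If instead $\langle F_p,u\rangle=0$ for all terms $u$ of $z_v$, both this contribution and $\langle F_p,\theta_v\rangle$ vanish.

Thus the total contribution of $p$ is $\sum_{v\in V_p}\langle F_p,\theta_v\rangle$, where $V_p$ consists of the vertices on the head side of $p$ within distance $2t$. In $\sum_{v\in V_p}\theta_v$, the edges with both ends in $V_p$ cancel. The edge $p$ contributes $\delta_{\phi(p)}$. Every other remaining edge $q$ has $\operatorname{dist}(p,q)\ge t$, so $F_p(\phi(q))=0$ by (P2). The contribution of $p$ is therefore $F_p(\phi(p))=R^2$. This proves (9), and in particular $z\ne0$.

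Since $|E|=2|V|$, equations (2), (8), (9) and (4) give
$$\lambda^*(z)\ge\frac{2|V|R^2}{4\eta}=\frac{\kappa^3\ell^3t^2|V|}{32}\ge\frac{\kappa^3\ell m^2}{400^2}\deg z.\qquad∎$$

## 5. Construction of the graphs

We use the following known fact. For a prime $P$, let $G_0=(V_0,E_0)$ be the Cayley graph of $\mathrm{SL}_2(\mathbb F_P)$ with generators $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$. It has $M=P(P^2-1)$ vertices. There are absolute constants $\gamma,h>0$ such that, for all large $P$:

- the girth of $G_0$ is at least $\gamma\log M$ (Margulis [9]);
- at least $h|W|$ edges leave each set $W$ of at most $M/2$ vertices (see Bourgain and Gamburd [10]).

The two generators orient $G_0$ with two incoming and two outgoing edges at each vertex.

We also need a coloring in the spirit of Schulman's tree codes [11]. In the next lemma, which is proved in Appendix A, the number $s$ of vertices of a walk is counted with repetition.

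**Lemma 5.1.** *Let $0<\epsilon\le1$ and $\nu=192^{-2/\epsilon}$. For every $m\ge1$, the vertices of any finite graph of maximum degree 4 can be colored with $m$ colors so that the following holds. If a walk with $s\le m$ vertices visits at least $\epsilon s$ distinct vertices of a set $Z$, then $Z$ carries at least $\nu s$ colors.*

Put $\epsilon=h/(6h+12)$. Let $m\ge1/(3\epsilon)$ be an integer not exceeding the girth of $G_0$, and color $G_0$ by Lemma 5.1.

We now define a variant of the $\mathbb Z_2$-homology cover used in [5, 6]. Let $X=(\mathbb F_2^2)^{V_0}$. At each vertex $v$, label the two incoming edges by $00,11$ and the two outgoing edges by $10,01$. Let $\alpha_v(e)\in X$ be the vector that equals the label of $e$ at $v$ and vanishes elsewhere.

Form the graph with vertex set $V_0\times X$ and edge set $E_0\times X$ as follows. If $e$ runs from $v$ to $v'$, then $(e,x)$ runs from $(v,x+\alpha_v(e))$ to $(v',x+\alpha_{v'}(e))$. This graph covers $G_0$. Let $G$ be one of its components. It is 4-regular, oriented as in Section 4, and has girth at least $m$.

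For a color $i$ and $j\in\{1,2\}$, the *block* $(i,j)$ of $x\in X$ consists of the $j$-th bits of $x$ at the vertices of color $i$. There are $2m$ blocks, each with at most $2^M$ possible values. For edges $p=(e,x)$ and $q=(e',x')$ of $G$, let $H(p,q)$ be the number of blocks in which $x$ and $x'$ differ.

**Lemma 5.2.** *For all edges $p,q$ of $G$, we have $H(p,q)\ge\nu\min(\operatorname{dist}(p,q),m)$.*

**Proof.** Let $I$ be the set of colors of the vertices at which $x$ and $x'$ differ. Then $|I|\le H(p,q)$.

Subdivide every edge at its midpoint, and project a walk from $p$ to $q$ to $G_0$. Let $\xi$ be the set of half-edges $(f,v)$ that the projection traverses an odd number of times. Then
$$x+x'=\sum_{(f,v)\in\xi}\alpha_v(f).\tag{10}$$
Every vertex of $G_0$ has even degree in $\xi$. The only points of odd degree are the midpoints of $e$ and $e'$, when $e\ne e'$.

The four labels at a vertex sum to zero. So these properties, including (10), are preserved when $\xi$ is replaced by its complement. We may thus assume that at most $M/2$ vertices have degree 4 in $\xi$. Two distinct labels have non-zero sum, so by (10) every vertex of degree 2 in $\xi$ has its color in $I$.

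Let $K$ be the set of vertices of $G_0$ in a component of $\xi$. Let $W$ and $Z$ be its subsets of degree 4 and degree 2. Apart from $e$ and $e'$, every edge leaving $W$ lies entirely in $\xi$ and ends in $Z$. Hence $h|W|\le2|Z|+2$, and so $|Z|\ge6\epsilon|K|-1$.

Suppose that $|K|\ge m$ for some component. Then $|Z|\ge3\epsilon|K|$. A walk around a spanning tree of $K$ has $2|K|-1$ vertices, and it can be covered by at most $3|K|/m$ subwalks with $m$ vertices each. One of these visits at least $\epsilon m$ distinct vertices of $Z$. Lemma 5.1 gives $|I|\ge\nu m$, as required.

Otherwise every component has fewer than $m$ vertices of $G_0$, and is therefore a tree. Since $\xi$ has at most two points of odd degree, it is either empty or a single path between the midpoints of $e$ and $e'$. If it is empty, then $p=q$. If it is a path through $s<m$ vertices, then by (10) its lift starting at $p$ ends at $q$, so $\operatorname{dist}(p,q)\le s$. All $s$ vertices have degree 2, and Lemma 5.1 gives $|I|\ge\nu s$. ∎

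**Proof of Theorem 3.2.** For each block $(i,j)$ we choose a set $N_{ij}$ of variables, these sets being disjoint, and encode the values of the block by distinct subsets of $N_{ij}$. Let $\phi(e,x)$ be the union of the codes of the blocks of $x$.

The four edges at a vertex of $G$ lying over $v$ differ only in the two bits at $v$, and the two incoming edges differ in both bits. If $v$ has color $i$, then (P1) holds with $D\subseteq N_{i1}$ and $D'\subseteq N_{i2}$, provided that any two codes of one block are within distance $\ell$. In particular, the move (4) is supported on $\mathcal E_{\langle A,B|\emptyset\rangle}$, where $A=\bigcup_iN_{i1}$ and $B=\bigcup_iN_{i2}$. Conditions (P1) and (P2) are unaffected by adding variables to $N$.

For (a), take $m=\lfloor r/2\rfloor+1$ and a graph $G_0$ of girth at least $m$. Encode the values of each block by distinct singletons. Then $|\phi(p)|=2m$ and $d(\phi(p),\phi(q))=2H(p,q)$. By Lemma 5.2, (P1) and (P2) hold with $\ell=2$ and $\kappa=\nu$.

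In (3), list first the element of $D$, and the element of $D'$, that belongs to $\phi(p)$. Then all four terms have the conditioning set $S_{11}$, of size $2m-2\le r$. For large $r$, Proposition 4.1 applies and proves (a).

For (b), take $m=\lfloor\gamma\log M\rfloor$ and $|N_{ij}|=\ell=8M$. By Hoeffding's inequality, a ball of radius $\ell/4$ contains at most a fraction $e^{-\ell/8}<2^{-M}$ of the subsets of $N_{ij}$. So we can greedily choose $2^M$ codes at mutual distances at least $\ell/4$. By Lemma 5.2, (P1) and (P2) hold with $\kappa=\nu/4$.

The number of variables is $n_0=2m\ell$, and $m=\Theta(\log n_0)$. Proposition 4.1 gives
$$\lambda^*(z)=\Omega(\ell m^2)\deg z=\Omega(n_0\log n_0)\deg z.$$
By Bertrand's postulate, the values of $n_0$ for consecutive primes have bounded ratio. Adding unused variables proves (b) for every large $n$. ∎

**Remark 5.1.** On $n$ variables, the largest value of $\lambda(z)/\deg z$ lies between $c_0n\log n$ and $2n^2$ for large $n$. We do not know its order of growth. The loss in our argument comes from the size of the cover $G$, which is doubly exponential in $m$.

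## 6. Markov bases for faces of semi-elementary imsets

The computation in [2, Section 7] shows that $\mathcal U_{\langle A,B|C\rangle}$ has a square-free Markov basis when $|A|+|B|+|C|\le5$. The next theorem settles all remaining cases.

**Theorem 6.1.** *If $\min(|A|,|B|)=1$, then $\mathcal U_{\langle A,B|C\rangle}$ has a square-free Markov basis. If $\min(|A|,|B|)\ge2$ and $|A|+|B|\ge6$, then every Markov basis of $\mathcal U_{\langle A,B|C\rangle}$ contains a move with an entry of absolute value 2.*

Deleting $C$ from all conditioning sets does not change the moves, so we take $C=\emptyset$. We use the following standard criterion.

**Lemma 6.1.** *Suppose that $\langle f,u\rangle\ge0$ for all $u\in\mathcal E_{\langle A,B|\emptyset\rangle}$, and let $\mathcal Z$ be the set of those $u$ where equality holds. Suppose that the real kernel vectors supported on $\mathcal Z$ are exactly the multiples of a move $z$ having an entry $\pm1$. Then $\{z^+,z^-\}$ is a fiber.*

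**Proof.** Let $x$ be in the fiber of $z^+$. Pairing its image with $f$ shows that $x$ is supported on $\mathcal Z$. Hence $x=(1-s)z^++sz^-$ for an integer $s$, and non-negativity forces $s\in\{0,1\}$. ∎

Let $D_A$ be the incidence matrix of the Hasse diagram of $\mathcal P(A)$, in which the edge $X\to aX$ has column $\delta_{aX}-\delta_X$. Then $\mathcal U_{\langle A,B|\emptyset\rangle}=D_A\otimes D_B$. A vector indexed by its columns assigns a flow $y_e$ on the diagram of $B$ to each edge $e$ of the diagram of $A$.

Suppose that only the edges $e$ of one cycle carry flows. Then the vector is in the kernel if and only if $D_By_e=\pm\tau$ for a common vector $\tau$, the sign being the direction of $e$ along the cycle. Recall also that $\tau$ is the boundary of a flow on a forest if and only if it sums to zero on each component, isolated vertices included. The flow is then unique.

For a set function $f$ and an edge $e:X\to aX$, put $g_e(S)=f(aXS)-f(XS)$ for $S\subseteq B$. Then
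$$\langle f,u_{\langle a,b|XS\rangle}\rangle=g_e(bS)-g_e(S).$$
So Lemma 6.1 requires every $g_e$ to be non-decreasing, and $\mathcal Z$ is given by the edges along which $g_e$ is constant.

**Example 6.1** ($|A|=|B|=3$). Let $A=\{a_1,a_2,a_3\}$ and $B=\{1,2,3\}$. For $\{i,j,k\}=\{1,2,3\}$, let $g_i$ take the value

- $0$ on $\emptyset$ and $i$;
- $1$ on $j$, $k$ and $jk$;
- $2$ on $ij$, $ik$ and $B$.

This function is non-decreasing. It is constant exactly along the edges of the forest
$$T_i:\qquad\emptyset\to i,\qquad j\to jk,\quad k\to jk,\qquad ij\to B,\quad ik\to B.$$
Put
$$f(XS)=\sum_{a_i\in X}g_i(S)+|S|\,\bigl(1_{\{X=A\}}-1_{\{X=\emptyset\}}\bigr).$$
For $e:a_j\to a_ia_j$ we have $g_e=g_i$. These six edges form a hexagon, and for every other edge $g_e$ is strictly increasing.

Thus the kernel vectors supported on $\mathcal Z$ correspond to the solutions of
$$\tau(\emptyset)+\tau(i)=0,\qquad\tau(j)+\tau(k)+\tau(jk)=0,\qquad\tau(ij)+\tau(ik)+\tau(B)=0$$
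for $i=1,2,3$. The solutions are the multiples of the function with values $-1,1,-2,4$ on the sets of sizes $0,1,2,3$. The flow on $T_i$ with this boundary has values $1,-1,-1,2,2$ on the five edges listed above. We obtain a move of degree 21, with entries $\pm1$ and $\pm2$, to which Lemma 6.1 applies.

**Example 6.2** ($|A|=2$, $|B|=4$). Let $A=\{a,a'\}$ and $B=\{1,2,3,4\}$. Define $g_1,\dots,g_4$ by Table 1, with all four functions equal to $-4$ at $\emptyset$ and to $4$ at $B$.

*Table 1. Four non-decreasing functions with $g_1+g_2=g_3+g_4$.*

| | 1 | 2 | 3 | 4 | 12 | 13 | 14 | 23 | 24 | 34 | 123 | 124 | 134 | 234 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $g_1$ | −1 | 0 | −2 | −3 | 0 | 0 | 0 | 0 | 0 | −1 | 2 | 1 | 0 | 1 |
| $g_2$ | −1 | −2 | −1 | 0 | 0 | 0 | 0 | 0 | 0 | 1 | 0 | 1 | 3 | 2 |
| $g_3$ | 0 | −1 | −2 | −1 | 0 | 1 | 0 | 1 | 1 | 0 | 1 | 2 | 2 | 1 |
| $g_4$ | −2 | −1 | −1 | −2 | 0 | −1 | 0 | −1 | −1 | 0 | 1 | 0 | 1 | 2 |

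For $S\subseteq B$, put
$$f(S)=0,\qquad f(aS)=g_1(S),\qquad f(a'S)=g_3(S),\qquad f(aa'S)=g_1(S)+g_2(S).$$
Then $g_1,g_2,g_3,g_4$ are the functions $g_e$ for the edges $\emptyset\to a$, $a\to aa'$, $\emptyset\to a'$, $a'\to aa'$, respectively. Each $g_i$ is constant exactly along the forest $T_i$ in Table 2.

*Table 2. The forests, with the values of the flows in parentheses.*

| Forest | Edges |
|---|---|
| $T_1$ | 2→12 (1), 2→23 (−2), 2→24 (1), 13→134 (−1), 14→134 (1) |
| $T_2$ | 4→14 (−1), 4→24 (1), 12→123 (−1), 13→123 (−1), 23→123 (2) |
| $T_3$ | 1→12 (−1), 1→14 (1), 13→123 (1), 23→123 (−1), 23→234 (−1), 24→234 (1) |
| $T_4$ | 2→23 (1), 2→24 (−1), 3→13 (−1), 3→23 (1), 12→124 (1), 14→124 (−1) |

A kernel vector supported on $\mathcal Z$ consists of flows on $T_1,T_2,T_3,T_4$ with boundaries $\tau,\tau,-\tau,-\tau$. Every set other than $12,13,14,23,24$ is isolated in $T_1$ or in $T_2$, so $\tau$ vanishes there. The remaining conditions are
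$$\tau(13)+\tau(14)=\tau(14)+\tau(24)=\tau(12)+\tau(14)=0,$$
$$\tau(12)+\tau(23)+\tau(24)=\tau(12)+\tau(13)+\tau(23)=\tau(13)+\tau(23)+\tau(24)=0.$$
Their solutions are the multiples of
$$\bigl(\tau(12),\tau(13),\tau(14),\tau(23),\tau(24)\bigr)=(1,1,-1,-2,1).$$
The corresponding flows are those in Table 2. They form a move of degree 12, with entries $\pm1$ and $\pm2$, to which Lemma 6.1 applies.

**Proof of Theorem 6.1.** If $|A|=1$, the moves are the integer circulations on the Hasse diagram of $\mathcal P(B)$. Every integer circulation is a sum of cycles that agree with it in sign. Hence the cycles form a Markov basis, and it is square-free. The case $|B|=1$ is symmetric.

Now let $2\le|A|\le|B|$ and $|A|+|B|\ge6$. There are $A'\subseteq A$ and $B'\subseteq B$ with $(|A'|,|B'|)$ equal to $(3,3)$ or $(2,4)$. By the examples, $\mathcal U_{\langle A',B'|\emptyset\rangle}$ has a fiber $\{z^+,z^-\}$ in which $z$ has an entry of absolute value 2. Since $\mathcal E_{\langle A',B'|\emptyset\rangle}$ consists of all the elementary imsets in a face, this is also a fiber of $\mathcal U_{\langle A,B|\emptyset\rangle}$. Every Markov basis must therefore contain $z$ or $-z$. ∎

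Combining Theorem 6.1 with the computation of [2] for $(|A|,|B|)=(2,2)$ and $(2,3)$ gives the full classification.

**Corollary 6.1.** *The configuration $\mathcal U_{\langle A,B|C\rangle}$ has a square-free Markov basis if and only if $\min(|A|,|B|)=1$ or $|A|+|B|\le5$.*

## Appendix A. Proof of Lemma 5.1

Color the vertices independently and uniformly at random. For each walk with $s\le m$ vertices and each set $Y$ of $\lceil\epsilon s\rceil$ of its vertices, consider the bad event that $Y$ carries fewer than $\nu s$ colors. It suffices to avoid all these events.

Expose the colors of $Y$ one at a time. Since $\nu\le\epsilon/2$, the bad event requires at least $\epsilon s/2$ vertices to repeat one of fewer than $\nu s$ earlier colors. Each such repetition has conditional probability at most $\nu s/m\le\nu$. A union bound over the set of repeating vertices shows that the event has probability at most
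$$2^s\nu^{\epsilon s/2}=96^{-s}.$$

The Lovász local lemma [12, Lemma 5.1.1] states that all the events $F$ can be avoided if there are numbers $x_F\in[0,1)$ with
$$\Pr(F)\le x_F\prod_{F'}(1-x_{F'}),$$
where the product is over the other events that share a vertex with $F$.

Take $x_F=64^{-s}$ for an event with parameter $s$. A given vertex is involved in at most $s4^{s-1}2^s\le16^s$ events with parameter $s$. So the weights of all events involving that vertex sum to at most $\sum_{s\ge1}4^{-s}=1/3$. An event with parameter $s$ involves at most $s$ vertices, so the right side above is at least $64^{-s}(2/3)^s=96^{-s}$. The local lemma applies. ∎
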